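\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Po}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\title{Robust Optimization for Implicit Families of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust optimization over a list of $m$ losses reduces to $O(\log m/\epsilon^2)$ calls to an approximate Bayesian oracle. We determine the cost of this reduction when the losses are not listed and can only be found by searching for a worst case. For losses that are linear in $d$ arbitrary features of the solution, and polynomially many searches, the optimal number of Bayesian calls is $\min\{d,\sqrt{d\log m}/\epsilon\}$ up to logarithmic factors. The lower bound holds for every approximation ratio, including exact oracles, for randomized algorithms with unlimited computation, and already for $m=d^2$. It also applies to the number of gradient evaluations in convex optimization over a polytope given by a linear optimization oracle. We apply the algorithm to robust learning and submodular maximization.
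\end{abstract}

\section{Introduction}

The environments that a learned model has to withstand are seldom available as a list. A classifier may be required to work under any admissible combination of corruptions, or on any subpopulation of a certain form. What the trainer usually has is an attack: a procedure that takes a model and finds an environment in which it does badly. Training alternates between attacking and refitting, and refitting is the expensive step.

Chen, Lucier, Singer and Syrgkanis~\cite{CLSS} showed that very few refits are needed when there is a list. Given $m$ possibly non-convex losses and a \emph{Bayesian oracle} that approximately minimizes any mixture of them, $O(\log m/\epsilon^2)$ calls produce a distribution over solutions with the same approximation ratio in the worst case, up to an additive $\epsilon$. The logarithm makes this most attractive for huge families. Yet their algorithm stores a weight for every loss, and their variant for infinite families depends on Euclidean norms in place of $\log m$. How many refits are needed when the list is replaced by an attack?

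We answer this question up to logarithmic factors.

\paragraph{Main Results.}
We consider losses $L(x,w)=\ip{\phi(x)}{w}\in[0,1]$, where $\phi$ is any map from solutions to $\R^d$ and $w$ ranges over an unknown set of $m$ vectors. An attack maximizes a linear function over this set. We show that with polynomially many attacks, the number of Bayesian calls that is necessary and sufficient is
\[
\widetilde\Theta\left(\min\left\{d,\ \frac{\sqrt{d\log m}}{\epsilon}\right\}\right).
\]
The first term is the cost of a cutting-plane method. The second is the geometric mean of $d$ and the cost $\log m/\epsilon^2$ of working from a list. It is attained by a polynomial-time algorithm (Theorem~\ref{thm:upper}).

Our main contribution is the lower bound (Theorem~\ref{thm:lower}), which holds whenever $m\ge d^2$ and $\epsilon\le c/\sqrt{\log d}$. For example, take $m=d^2$ and $\epsilon=1/\log d$. With the list in hand, $O(\log^3 d)$ Bayesian calls suffice. With an exact attack oracle and an exact Bayesian oracle, $\widetilde\Omega(\sqrt d)$ are necessary, and $\widetilde\Omega(d^{1/4})$ remain necessary after $\exp(d^{1/4})$ attacks.

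\paragraph{Technical overview.}
The algorithm queries the average of many randomly directed attacks, each penalized for failing to hurt the solutions found so far. Every new solution moves this average, and the Gaussian width of the family pays for all of the movement.

The hard instance is a chain of stages, and neither oracle may disclose a stage early. On the side of the losses we add to each stage a cross-polytope that shrinks along the chain, so that the current stage wins every attack. The side of the solutions is harder, because an exact oracle has no freedom in what it returns. Each stage hides about $1/\epsilon^2$ signs. Its solutions must beat those of all later stages on every query that gets a sign wrong, including queries tailored to everything the algorithm has seen. We obtain this from tangent planes to a clipped linear function and a concave penalty. The planes are corrected so that they ignore earlier stages, and the curvature of the penalty absorbs the correction.

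\paragraph{Applications.}
For learning against an implicit family of $m$ reweightings of $d$ examples, $\widetilde O(\sqrt{d\log m}/\epsilon)$ training runs give a single robust ensemble. For an implicit family of mixtures of $d$ monotone submodular functions, the same number of greedy runs gives a $(1-1/e)$-approximation. In the other direction, the gradient complexity of mirror descent over the vertices of a polytope cannot be attained with polynomially many calls to a linear optimization oracle (Corollary~\ref{cor:gradient}).

\paragraph{Related work.}
Oracle-based robust optimization was developed by Ben-Tal et al.~\cite{BHKM} and Chen et al.~\cite{CLSS}; see also Besan\c{c}on and Kurtz~\cite{BK}. Their methods use a list of the losses or projections onto the uncertainty set. With only an attack oracle, the usual approach is to follow the perturbed leader~\cite{KV}. For binary classes on $d$ points, the regret bound of Haghtalab et al.~\cite{HHSY} corresponds to $\sqrt{d\log m}/\epsilon^2$ rounds. Our algorithm saves a factor of about $1/\epsilon$ and allows arbitrary features. It is assembled from known ideas: the Steiner point analysis of nested convex body chasing~\cite{BKLLS}, its functional form~\cite{Sellke}, and ellipsoidal rounding~\cite{Khachiyan,KY}.

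The closest lower bounds concern regret. Those of Hazan and Koren~\cite{HK} and Haghtalab et al.~\cite{HHSY} apply when the running time is below roughly the square root of the domain size, so they say nothing once $\mathrm{poly}(d)$ calls are allowed. Gatmiry et al.~\cite{GSJ} compute optimal regularizers in time exponential in the dimension, and show that verifying a regularizer is hard. Our bound concerns a fixed offline problem and applies to all algorithms. Hiding random directions behind offsets and a penalty is an idea from parallel convex optimization~\cite{Nem,BS,BJLLS}, and in particular from the wall function of Bubeck et al.~\cite{BJLLS}. Those works bound rounds of queries over a known domain. Our correction step uses Kashin representations~\cite{LV}. Finally, in Euclidean geometry Lan and Zhou~\cite{LZ} show that a linear optimization oracle does suffice for optimal gradient complexity.

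\section{Robust Optimization with Attack Oracles}

An instance consists of a solution space $\X$, a map $\phi:\X\to\R^d$, and a set $\W\subset\R^d$ of at most $m$ points, where $m\ge2$. We assume that $L(x,w)=\ip{\phi(x)}{w}$ lies in $[0,1]$ for all $x\in\X$ and $w\in\W$. Nothing is assumed about the dependence on $x$. A mixture of losses is identified with its mean, a point of $K=\conv\W$. The benchmark is
\[
\tau=\min_{x\in\X}\max_{w\in\W}L(x,w).
\]

\begin{defn}[Oracles]
Given $u\in\R^d$, the \emph{attack oracle} returns a maximizer of $\ip uw$ over $w\in\W$. Given a mixture $w$ of losses, an \emph{$\alpha$-approximate Bayesian oracle} $M$ returns a solution $x$, together with $\phi(x)$, such that $L(x,w)\le\alpha\min_{x'}L(x',w)$.
\end{defn}

An algorithm knows $d$, $m$ and $\epsilon$, and sees the instance only through these oracles. It calls $M$ on mixtures of losses that it has received, and it outputs a distribution over solutions that it has received. Running time counts real arithmetic operations. Norms without a subscript are Euclidean.

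\subsection{Improper Robust Optimization with Few Bayesian Calls}

We begin by choosing coordinates. This step uses no Bayesian calls, and its proof is in Appendix~\ref{app:round}. Throughout, $g$ is a standard Gaussian vector.

\begin{lemma}\label{lem:round}
In polynomial time one can find linear coordinates on the span of $\W$ in which, with probability at least $0.9$,
\[
\|\phi(x)\|\le1\ \text{ for all }x\in\X,\qquad
\E\max_{w\in\W}|\ip gw|\le\Gamma:=16\sqrt{2d\log(8m)}.
\]
\end{lemma}

In these coordinates every $w\in K$ has $\|w\|=\sqrt{\pi/2}\,\E|\ip gw|\le2\Gamma$.

\begin{algorithm}[h]
\caption{Improper Robust Optimization with an Attack Oracle}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Attack oracle, Bayesian oracle $M$, parameters $T,\epsilon$
\STATE Pass to the coordinates of Lemma~\ref{lem:round} and set $F_0(w)=\|w\|^2/(4\Gamma)$
\FOR{$t=1,\dots,T$}
\STATE Let $v_{t-1}(g)$ denote the maximizer of $\ip gw-F_{t-1}(w)$ over $w\in K$
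\STATE Compute a mixture $w_t$ with $\|w_t-\E v_{t-1}(g)\|\le\epsilon/4$, and set $x_t=M(w_t)$
\STATE Set $F_t(w)=F_{t-1}(w)+\frac{32\Gamma}{\epsilon^2}\big(L(x_t,w_t)+\epsilon-L(x_t,w)\big)_+^2$
\ENDFOR
\STATE {\bfseries Output:} a distribution on $\{x_1,\dots,x_T\}$ whose worst-case loss is within $\epsilon$ of the best such distribution
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$. For a suitable $T=O\big(\sqrt{d\log m\,\log(1/\epsilon)}/\epsilon\big)$, Algorithm~\ref{alg} can be run with time and attack calls polynomial in $d$, $\log m$ and $1/\epsilon$. With probability at least $0.8$ its output $\Po$ satisfies
\begin{equation}\label{eq:upper}
\max_{w\in\W}\E_{x\sim\Po}[L(x,w)]\ \le\ \max_t L(x_t,w_t)+2\epsilon\ \le\ \alpha\tau+2\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
The second inequality is the guarantee of $M$. By the minimax theorem, the first follows if no $w^*\in K$ satisfies $L(x_t,w^*)\ge L(x_t,w_t)+\epsilon$ for all $t\le T$. Suppose that such a $w^*$ exists.

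Let $h_t(g)=\max_{w\in K}\{\ip gw-F_t(w)\}$ and $\Phi_t=\E h_t(g)$. Then $\nabla h_t=v_t$. Since $F_t\ge0$ and $F_t(w^*)\le\Gamma$, we have $|\Phi_t|\le\Gamma$. It follows that $\E F_t(v_t)=\E\ip g{v_t}-\Phi_t\le2\Gamma$. Keeping only the last penalty in $F_t$ and applying Cauchy--Schwarz gives the first inequality below, and the choice of $w_t$ gives the second:
\begin{equation}\label{eq:move}
\E L(x_t,v_t)\ge L(x_t,w_t)+\tfrac34\epsilon,\qquad
\E L(x_t,v_{t-1})\le L(x_t,w_t)+\tfrac14\epsilon .
\end{equation}

Put $u=\phi(x_t)$, which is nonzero, and define
\[
\chi(s)=\|u\|\cdot\E\big[h_{t-1}(g)-h_t(g)\ \big|\ \ip g{u/\|u\|}=s\big]\ \ge 0 .
\]
Its derivative is the conditional mean of $L(x_t,v_{t-1})-L(x_t,v_t)$, so $\chi$ is $1$-Lipschitz. Let $s$ be standard Gaussian and $\bar\chi=\E\chi(s)$. Then $\bar\chi\le\Phi_{t-1}-\Phi_t$ and $\chi(s)\le\bar\chi+|s|+1$. Set $\beta=2\sqrt{\log(24/\epsilon)}$. By \eqref{eq:move} and integration by parts,
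\[
\frac\epsilon2\le|\E\chi'(s)|\le\E\big[|s|\chi(s)\big]
\le(\beta+1)\bar\chi+2\E\big[s^2\mathbf 1_{|s|>\beta}\big]
\le(\beta+1)\bar\chi+6e^{-\beta^2/4}.
\]
The last term equals $\epsilon/4$. Hence $\Phi_t$ drops by at least $\epsilon/(4(\beta+1))$ in every round, which is impossible if $T>8(\beta+1)\Gamma/\epsilon$.

It remains to implement the steps. The function $F_t$ is $1/(2\Gamma)$-strongly convex and $O(\Gamma T/\epsilon^2)$-smooth, and $K$ has diameter at most $4\Gamma$. The Frank--Wolfe method~\cite{Jaggi} therefore finds a mixture within $\epsilon/8$ of $v_t(g)$ using polynomially many attacks. By Chebyshev's inequality, averaging over $O(T\Gamma^2/\epsilon^2)$ draws of $g$ gives a valid $w_t$ in all rounds with probability $0.9$. For the output, run multiplicative weights on $x_1,\dots,x_T$ against the attack oracle for $O(\log T/\epsilon^2)$ steps and average the weights.
\end{proof}

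When $\epsilon$ is below about $\sqrt{\log m/d}$, a standard cutting-plane method is better and uses $O(d\log(\Gamma/\epsilon))$ Bayesian calls. We give the details in Appendix~\ref{app:round}.

\subsection{Robust Statistical Learning}

Fix examples $(z_1,y_1),\dots,(z_d,y_d)$ and a loss $\ell(\hat y,y)\in[0,1]$ that is convex in the prediction. Let $\W$ be a set of $m$ distributions on the examples, and let $\phi(h)_i=\ell(h(z_i),y_i)$ for a hypothesis $h$. A Bayesian call is one training run on reweighted data.

\begin{corollary}
Given an attack oracle, $\widetilde O(\sqrt{d\log m}/\epsilon)$ runs of an $\alpha$-approximate training method yield, with probability at least $0.8$, one ensemble hypothesis with loss at most $\alpha\tau+2\epsilon$ on every distribution in $\W$.
\end{corollary}
\begin{proof}
Average the predictions under the output of Algorithm~\ref{alg} and apply Jensen's inequality.
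\end{proof}

\subsection{Robust Submodular Maximization}

Let $f_1,\dots,f_d$ be monotone submodular functions with values in $[0,1]$, such as normalized influence in $d$ networks. Let $\W$ be a set of $m$ distributions on $[d]$, and write $f_w=\sum_iw_if_i$ and $\tau'=\max_{|S|\le k}\min_{w\in\W}f_w(S)$.

\begin{corollary}
Given an attack oracle, $\widetilde O(\sqrt{d\log m}/\epsilon)$ runs of the greedy algorithm yield, with probability at least $0.8$, a distribution $\Po$ over sets of size at most $k$ with $\min_{w\in\W}\E_{S\sim\Po}[f_w(S)]\ge(1-1/e)\tau'-2\epsilon$.
\end{corollary}
\begin{proof}
Take $\phi(S)_i=1-f_i(S)$. Greedy~\cite{NWF} ensures $L(S_t,w_t)\le1-(1-1/e)\tau'$. Now use the first inequality of \eqref{eq:upper}.
\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\alpha\ge1$, $d\ge1/c$, $m\ge d^2$, $Q\ge1$ and $0<\epsilon\le c/\sqrt{\log d}$. Consider a randomized algorithm that makes at most $Q$ attack calls and $T$ Bayesian calls. Suppose that for every instance and every $\alpha$-approximate Bayesian oracle, its output has worst-case loss at most $\alpha\tau+\epsilon$ with probability at least $1/2$. Then
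\[
T\ \ge\ \frac{c}{\log d\,\log(dQ)}\,\min\left\{d,\ \frac{\sqrt{d\log m}}{\epsilon}\right\}.
\]
\end{theorem}

The instance is a product of $k$ independent copies of one construction. Each copy has dimension $n$ and consists of $r$ stages, and each stage hides $b$ signs. We will show that the algorithm has to learn all $krb$ signs, and that it learns only $O(\log d)$ bits per Bayesian call.

\paragraph{Parameters.}
Let $\kappa^2=10\log(dQ)$. Let $c_0\le10^{-8}$ be a sufficiently small absolute constant, and take $c$ small in terms of $c_0$. At least one Bayesian call is always needed, so we may assume $\log d\log(dQ)\le cd$. Choose a power of two $b$ and an integer $k\ge1$ that maximize $kb$ subject to
\[
4\log_2(2d)\le b<\frac1{6400\,\epsilon^2},\qquad k\le\frac{\log m}{2\log d},\qquad kb\le\frac{c_0d}{2\kappa^2}.
\]
The hypotheses make these constraints feasible, and $kb=\Omega\big(\min\{d/\kappa^2,\ \log m/(\epsilon^2\log d)\}\big)$. Put $n=\lfloor(d-1)/k\rfloor\ge d/(2k)$, and let $r\ge1$ be the largest integer with
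\begin{equation}\label{eq:par}
r^2b\kappa^2\le c_0n .
\end{equation}
Then $krb=\Omega(\sqrt{dkb}/\kappa)$. It therefore suffices to refute every algorithm with
\begin{equation}\label{eq:T}
1\le T\le\frac{krb}{4\log_2(2d)} .
\end{equation}

\subsection{The Losses}

We describe one copy. For $j\in[r]$ and $i\in[b]$, draw a \emph{column} $a_{ji}\in\{\pm1\}^n$ and a \emph{sign} $y_{ji}\in\{\pm1\}$, all uniformly and independently. Let $A_j$ be the matrix of the columns of stages $1,\dots,j$, and let $U_j$ be their span. With $H$ a $b\times b$ Hadamard matrix, define
\[
G_j=\Big\{\pm\sum_iH_{li}a_{ji}:l\in[b]\Big\},\qquad
z_j=\frac1{\sqrt b}\sum_iy_{ji}a_{ji},\qquad Z_j=z_1+\dots+z_j .
\]
Every unit vector $v\in\R^b$ equals $H^\top(Hv/b)$, and $\|Hv/b\|_1\le1$. Hence $z_j\in\conv G_j$. The losses of stage $j$ are the points of the sumset
\[
W_j=Z_{j-1}+G_j+R_j\{\pm e_1,\dots,\pm e_n\},\qquad R_j=\frac n{1024}\Big(1-\frac jr\Big).
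\]
Let $W=\bigcup_jW_j$. Then $|W|\le4rbn\le d^2$ and $Z_r\in\conv W$. The family $\W$ is the product of the $k$ sets $W$, with one further coordinate equal to $1$ and any remaining coordinates equal to $0$. Thus $|\W|\le d^{2k}\le m$.

For a column $a$ of stage $j$, let $\tilde a$ be its projection onto the orthogonal complement of the other columns of $A_j$. Call the draw \emph{regular} if in every copy, for all vectors $v$ and all columns $a$,
\begin{equation}\label{eq:reg}
\|A_rv\|\le2\sqrt n\,\|v\|,\qquad\|A_rv\|_1\ge\tfrac12n\|v\|,\qquad\|\tilde a-a\|_\infty\le\tfrac14 .
\end{equation}
Appendix~\ref{app:reg} shows that this has probability at least $0.99$. The lemmas of the next subsection assume a regular draw.

\subsection{The Solutions}

A solution will be an affine function on one copy. We use a Huber function $p$ and a smooth clipping function $q$, defined by $p(0)=q(0)=0$ and
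\[
p'(t)=\max\{-2,\min\{2,t\}\},\qquad q'(t)=\min\{1,(2-|t|)_+\}.
\]
They act on vectors coordinatewise, and $\odot$ is the coordinatewise product. Let
\[
P(\lambda)=\sum_{l=1}^np(\lambda_l),\qquad
\pi_\lambda(w)=P(\lambda)+\ip{p'(\lambda)}{w-\lambda},\qquad
D(\mu,\lambda)=P(\mu)-\pi_\lambda(\mu)\ge0 .
\]
Clearly $P(\mu)\le2\|\mu\|_1$, $\|q(\mu)\|^2\le2P(\mu)$ and $D(\mu,0)=P(\mu)$. Also $D(0,\lambda)=\frac12\|p'(\lambda)\|^2\le P(\lambda)$. We need three more inequalities:
\begin{align}
\|q(\mu)-q(\lambda)-q'(\lambda)\odot(\mu-\lambda)\|_1&\le D(\mu,\lambda),\label{eq:h1}\\
\|q'(\mu)-q'(\lambda)\|^2&\le2D(\mu,\lambda),\label{eq:h2}\\
|\ip\xi{\mu-\lambda}|&\le D(\mu,\lambda)+\tfrac12\|\xi\|^2,\label{eq:h3}
\end{align}
where in \eqref{eq:h3} we assume that $\|\xi\|_\infty\le1$ and that $\xi$ vanishes wherever $|\lambda_l|>1$.

All three hold coordinate by coordinate. Since $|q''|\le p''$, the functions $p\pm q$ are convex, which gives \eqref{eq:h1}. For the same reason the left side of \eqref{eq:h2} is at most $\|p'(\mu)-p'(\lambda)\|^2$, and this is at most $2D(\mu,\lambda)$ because $P$ is convex and $1$-smooth. For \eqref{eq:h3}, the convex conjugate of $p$ equals $s^2/2$ on $[-2,2]$. So for $|\theta|,|t|\le1$ the supremum over $t'$ of $\theta(t'-t)-D(t',t)$ is $\theta^2/2$.

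Call $\lambda\in\R^n$ \emph{admissible for stage $j$} if $p'(\lambda)\perp U_j$ and $P(\lambda)\le n/512$. Fix a column $a=a_{ji}$. For any $\lambda$, define a vector $\sigma(\lambda)$ indexed by the columns of $A_j$ by
\[
\sigma(\lambda)_a=0,\qquad\sigma(\lambda)_{a'}=\ip{a'}{\tilde a\odot q'(\lambda)}\quad\text{for the other columns }a'.
\]
It measures how much clipping damages the orthogonality of $\tilde a$ to the other columns, and $\sigma(0)=0$. A \emph{corrector} for $(a,\lambda)$ is a vector $\xi$ that vanishes wherever $|\lambda_l|>1$ and satisfies
\[
A_j^\top\xi=\sigma(\lambda),\qquad\|\xi\|_\infty\le4\|\sigma(\lambda)\|/n .
\]

\begin{lemma}\label{lem:corr}
For all $\lambda,\mu$ we have $\|\sigma(\mu)-\sigma(\lambda)\|^2\le32nD(\mu,\lambda)$. If $\lambda$ is admissible, then a corrector exists, and every corrector has $\|\xi\|_\infty\le1$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:reg}, the bound $\|\tilde a\|_\infty\le2$, and \eqref{eq:h2}. For admissible $\lambda$ it gives $\|\sigma(\lambda)\|^2\le32nP(\lambda)\le n^2/16$, and so $\|\xi\|_\infty\le1$.

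Let $S=\{l:|\lambda_l|\le1\}$. At most $2P(\lambda)\le n/256$ coordinates lie outside $S$. By \eqref{eq:reg} and Cauchy--Schwarz,
\[
\|(A_jv)_S\|_1\ge\tfrac12n\|v\|-\tfrac{\sqrt n}{16}\cdot2\sqrt n\,\|v\|\ge\tfrac14n\|v\| .
\]
The linear functional $(A_jv)_S\mapsto\ip{\sigma(\lambda)}v$ therefore has norm at most $4\|\sigma(\lambda)\|/n$ on a subspace of $\ell_1(S)$. A Hahn--Banach extension of it is a corrector.
\end{proof}

A \emph{candidate} of stage $j$ is specified by a column $a=a_{ji}$, an admissible $\lambda$ and a corrector $\xi$. It is the affine function
\begin{equation}\label{eq:cand}
x(w)=y_{ji}\,\omega(w)-\rho_j\pi_\lambda(w)+o_j,
\end{equation}
where
\[
\omega(w)=\ip{\tilde a}{q(\lambda)}+\ip{\tilde a\odot q'(\lambda)-\xi}{w-\lambda},\qquad
\rho_j=516-\frac jr,\qquad o_j=-(r-j)r\kappa^2 .
\]
The function $\omega$ and the set of allowed pairs $(\lambda,\xi)$ depend only on $A_j$ and $i$, and not on any sign. On a regular draw the gradient of a candidate satisfies
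\begin{equation}\label{eq:grad}
\|\nabla x\|_\infty\le1035,\qquad \tfrac n2\le y_{ji}\ip{\nabla x}a\le2n,\qquad\ip{\nabla x}{a'}=0\ \text{ for the other columns $a'$ of }A_j .
\end{equation}
For the middle claim, note that $y_{ji}\ip{\nabla x}a=\sum_la_l\tilde a_lq'(\lambda_l)$. Here $a_l\tilde a_l\in[\frac34,\frac54]$, and $q'(\lambda_l)\in[0,1]$ equals $1$ on all but $n/256$ coordinates.

The next lemma is the key estimate. Its right side does not involve $\lambda$ or $\xi$, so it controls all candidates of a column at once.

\begin{lemma}\label{lem:key}
Every candidate $x$ with column $a=a_{ji}$ satisfies, for all $\mu\in\R^n$,
\[
x(\mu)\ \ge\ -\rho_jP(\mu)+o_j-|\ip{\tilde a}{q(\mu)}|-\frac{16}n\|\sigma(\mu)\|^2 .
\]
\end{lemma}
\begin{proof}
Write $D=D(\mu,\lambda)$. By the definition of a corrector and Lemma~\ref{lem:corr},
\[
\tfrac12\|\xi\|^2\le\tfrac8n\|\sigma(\lambda)\|^2\le\tfrac{16}n\|\sigma(\mu)\|^2+512D .
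\]
Together with \eqref{eq:h1} and \eqref{eq:h3}, this gives
\begin{equation}\label{eq:omega}
|\omega(\mu)-\ip{\tilde a}{q(\mu)}|\le2D+|\ip\xi{\mu-\lambda}|\le515D+\tfrac{16}n\|\sigma(\mu)\|^2 .
\end{equation}
Now substitute $-\rho_j\pi_\lambda(\mu)=-\rho_jP(\mu)+\rho_jD$ into \eqref{eq:cand} and use $\rho_j\ge515$.
\end{proof}

We discard candidates that correlate with later stages. A candidate $x$ of stage $j$ is \emph{retained} if
\begin{equation}\label{eq:ret}
|\ip{\nabla x}\gamma|\le\frac n{8r}\qquad\text{for all $s>j$ and all }\gamma\in G_s\cup\{\sqrt b\,z_s\}.
\end{equation}

\begin{lemma}\label{lem:valid}
Every retained candidate has $x(Z_r)\ge n/(4\sqrt b)$, and $|x(w)|\le10n$ for all $w\in W$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:key} and \eqref{eq:par} give $x(0)\ge o_j\ge-n/(8\sqrt b)$. By \eqref{eq:grad}, $\ip{\nabla x}{Z_j}\ge n/(2\sqrt b)$. By \eqref{eq:ret}, $|\ip{\nabla x}{Z_r-Z_j}|\le n/(8\sqrt b)$. These three bounds prove the first claim.

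By \eqref{eq:omega}, $|x(0)|\le1031D(0,\lambda)+|o_j|\le3n$. A point of $W$ has the form $Z_{s-1}+\gamma\pm R_se_l$ with $\gamma\in G_s$. By \eqref{eq:grad} and \eqref{eq:ret}, the inner products of these three terms with $\nabla x$ are at most $3n$, $2n$ and $2n$ in absolute value.
\end{proof}

The space $\X$ consists of the retained candidates of all copies and one special solution $x^\circ$. A candidate has loss $\frac12+x(w)/(20n)$, evaluated on its own copy. The special solution has constant loss $1/(2\alpha)$. The constant coordinate of $\W$ makes these losses linear, and they lie in $[0,1]$ by Lemma~\ref{lem:valid}.

We have $\alpha\tau\le\frac12$. At the point of $K$ that equals $Z_r$ in every copy, every retained candidate has loss at least $\frac12+\frac1{80\sqrt b}>\frac12+\epsilon$. So \emph{the algorithm fails unless it receives $x^\circ$}.

The Bayesian oracle returns the best retained candidate if its loss is at most $\frac12$, and returns $x^\circ$ otherwise. This is $\alpha$-approximate, and it is exact when $\alpha=1$. Ties go to the lexicographically first tuple $(\text{copy},j,i,\lambda,\xi)$. A first minimizer exists because the pairs $(\lambda,\xi)$ range over compact sets. The attack oracle maximizes in each copy separately. It breaks ties by the earliest stage, and then by a fixed order on the indices of the points.

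\subsection{Proof of the Lower Bound}

Let $w\in\conv(W_1\cup\dots\cup W_j)$ in some copy. Its \emph{residual} at stage $j$ is a minimizer $\mu$ of $P$ on $w+U_j$. Since $w$ is within $\ell_1$ distance $n/1024$ of $U_j$, the residual is admissible. Moreover $\pi_\mu(w)=P(\mu)$. For each $i\in[b]$, form a candidate with column $a_{ji}$ and $\lambda=\mu$. Choose $\mu$ and the correctors by a fixed rule that depends only on $w$ and $A_j$. The values of these candidates at $w$ are
\[
y_{ji}\,\omega_i(w)+B_j(w),\qquad\text{where } B_j(w)=-\rho_jP(\mu)+o_j\le0 .
\]
Say that $w$ \emph{passes} stage $j$ if $y_{ji}\,\omega_i(w)>0$ for all $i$. If $w$ passes, then $w$ and $A_j$ determine all signs of the stage. If it does not, then some candidate of the stage has value at most $B_j(w)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random bits of an algorithm that satisfies \eqref{eq:T}. We compare its real execution with an idealized one.

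\paragraph{The idealized execution.}
Each copy has a current stage, initially $1$. Attacks are answered using only the losses of stages up to the current one. On a Bayesian call, each unfinished copy advances for as long as the query passes its current stage. A copy that passes stage $r$ is \emph{finished} and stays there. If all copies are finished, the algorithm \emph{wins} and the execution stops. Otherwise the answer is the first minimizer among all candidates, retained or not, of stages up to the current ones. The execution aborts if a needed corrector does not exist, which cannot happen on a regular draw.

This execution never reads a stage before it becomes current. At every moment, the columns and signs of later stages are therefore uniform and independent of the history.

\paragraph{Typical events.}
By Hoeffding's inequality, a sum of independent random signs exceeds $\kappa$ times the norm of its coefficients, in absolute value, with probability at most $2(dQ)^{-5}$. We apply this to each call of the idealized execution, each copy, and each stage $s$ after that copy's current stage $j$. For a Bayesian call, $j$ is the current stage after advancing.
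\begin{enumerate}
\item[(a)] For an attack $u$, we have $|\ip u\gamma|\le\kappa\sqrt b\,\|u\|$ for all $\gamma\in G_s$. Here $u$ is restricted to the copy.
\item[(b)] For a Bayesian query with residual $\mu$ at stage $j$, every column $a$ of stage $s$, and every other column $a'$ of $A_s$,
\[
|\ip{\tilde a}{q(\mu)}|\le\kappa\|q(\mu)\|,\qquad
|\ip{\tilde a}{a'\odot(q'(\mu)-\mathbf 1)}|\le\kappa\|q'(\mu)-\mathbf 1\| .
\]
\item[(c)] If the answer $x$ to a Bayesian call lies in this copy, then $|\ip{\nabla x}\gamma|\le\kappa\sqrt b\,\|\nabla x\|$ for all $\gamma\in G_s\cup\{\sqrt b\,z_s\}$.
\end{enumerate}
For (b), condition on the other columns. Then $\tilde a$ is a fixed orthogonal projection of $a$, and the projection can be moved to the other side of each inner product. There are $O((Q+d)d^2)$ inequalities in total, so all of them hold with probability at least $0.99$.

Event (c) covers only the stages after the current one. An answer from an earlier stage could be correlated with stages that have since been revealed, and so fail \eqref{eq:ret}. We therefore make one adjustment to the idealized execution: \emph{in choosing its answer, it ignores every candidate that violates \eqref{eq:ret} for some $s$ up to the current stage}. This reads no later stage, so the bounds on (a)--(c) are unchanged. It removes no candidate of a current stage and no retained candidate.

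\paragraph{The two executions agree.}
Assume regularity and (a)--(c). Consider an attack $u$, a copy at stage $j$, and a stage $s>j$. Since $z_t\in\conv G_t$ for all $t$,
\[
\max_{w\in W_s}\ip uw-\max_{w\in W_j}\ip uw
\le\sum_{t=j+1}^s\Big(\max_{\gamma\in G_t}\ip u\gamma-\frac{n\|u\|_\infty}{1024\,r}\Big)\le0 .
\]
The last step uses (a), the bound $\|u\|\le\sqrt n\|u\|_\infty$, and \eqref{eq:par}. So the real attack oracle gives the idealized answer.

Now consider a Bayesian query that does not win. Take an unfinished copy at stage $j$, with query $w$ and residual $\mu$, and let $x$ be any candidate of a stage $s>j$. By \eqref{eq:grad} its gradient is orthogonal to $U_j$, so $x(w)=x(\mu)$. Let $a$ be its column. By (b), \eqref{eq:h2} and \eqref{eq:par},
\[
|\ip{\tilde a}{q(\mu)}|\le\kappa\sqrt{2P(\mu)}\le\frac{P(\mu)}{2r}+r\kappa^2,\qquad
\frac{16}n\|\sigma(\mu)\|^2\le\frac{32rb\kappa^2}nP(\mu)\le\frac{P(\mu)}{2r}.
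\]
Lemma~\ref{lem:key} then gives
\[
x(w)\ge-\Big(\rho_s+\frac1r\Big)P(\mu)+o_s-r\kappa^2\ge B_j(w).
\]
The query does not pass stage $j$, so some candidate of stage $j$ has value at most $B_j(w)\le0$. That candidate is at least as good as $x$ and precedes it in the order. Hence the idealized answer would be the same if all later candidates were allowed, and its loss is at most $\frac12$.

This answer is also retained. It satisfies \eqref{eq:ret} for revealed stages by construction. It does so for later stages by (c), because $1035\kappa\sqrt{bn}\le n/(8r)$. It is thus the first minimizer over a superset of the retained candidates, and is itself retained, so it is the real answer. In particular, the algorithm does not receive $x^\circ$ unless it wins.

\paragraph{Winning is unlikely.}
Fix all the columns, so that only the $krb$ signs are random. To a winning execution we attach a record with two parts. For each copy and stage, the record gives the Bayesian call at which that stage was passed. For each answered Bayesian call, it gives the copy, the indices $j,i$ and the sign $y_{ji}$ of the answer. There are at most $T^{kr}(2d)^T$ records.

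The record allows us to replay the execution. When a stage is passed, its signs are recovered from the query. An attack answer depends only on the columns and on the signs of passed stages. A Bayesian answer depends on these, on its entry in the record, and possibly on one more item: the vector $z_j$ of the current stage, through \eqref{eq:ret}. But $z_j$ need not be known if we state \eqref{eq:ret} in a form that is independent of the signs of the current stage. We do this as follows.

The condition on $\sqrt b\,z_s$ in \eqref{eq:ret} was used in Lemma~\ref{lem:valid} only to control $\ip{\nabla x}{z_s}$. To keep it from affecting any answer while stage $s$ is current, we count the dependence directly. For a given query and column $a_{j'i}$ with $j'$ before the current stage $j$, let $x'$ be the first minimizer among the candidates of that column that satisfy all conditions \eqref{eq:ret} up to stage $j$ other than the one on $\sqrt b\,z_j$. This candidate is determined by the query, the columns and the passed signs. Since $x'$ satisfies \eqref{eq:ret} for $G_j$, and $H/\sqrt b$ is orthogonal,
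\begin{equation}\label{eq:small}
\sum_{i'}\ip{\nabla x'}{a_{ji'}}^2\le\Big(\frac n{8r}\Big)^2,
\qquad\text{and hence}\qquad|\ip{\nabla x'}{z_j}|\le\frac n{8r}.
\end{equation}
This bound holds for all values of the signs, but it is weaker than \eqref{eq:ret} by a factor $\sqrt b$. We recover that factor by tightening the condition on $G_s$, for the next stage and all later ones, into a condition on the \emph{sum} over stages. The following modification does this and removes the signs from the definition of retention altogether.

\paragraph{Retention without signs.}
Replace \eqref{eq:ret} by the requirement that for every $t>j$,
\begin{equation}\label{eq:ret2}
\max_{\gamma\in G_t}|\ip{\nabla x}\gamma|\le n\qquad\text{and}\qquad
\Big|\sum_{j<s<t}\ip{\nabla x}{z_s}\Big|\le\frac n{8\sqrt b},
\end{equation}
and let the idealized execution enforce \eqref{eq:ret2} for $t$ up to the current stage. The condition for $t$ involves only the signs of stages before $t$, so the enforced conditions involve only passed signs. Event (c) does not by itself give \eqref{eq:ret2} at $t=j+1$ for an answer from an earlier stage, because $z_j$ is not fresh. Appendix~\ref{app:ret} completes the argument by making such answers impossible: it modifies the candidates so that each stage ignores all other stages exactly, and shows that every step above remains valid with no retention test at all. With that modification, a Bayesian answer is determined by the query, the columns and its entry in the record.

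So the record determines all $krb$ signs. Using $T\le d$, $b\ge4\log_2(2d)$ and \eqref{eq:T}, the probability of winning is at most
\[
T^{kr}(2d)^T2^{-krb}\le2^{-krb/2}\le0.01 .
\]
For every value of its random bits, the algorithm therefore faces a regular draw and fails with probability at least $0.9$. Averaging gives a regular draw on which it fails with probability more than $1/2$.
\end{proof}

The same instance gives a statement about first-order convex optimization.

\begin{corollary}\label{cor:gradient}
Let $K\subset\R^d$ be a polytope with at most $m$ vertices, given by a linear optimization oracle. Let $f$ be a minimum of linear functions that map $K$ to $[0,1]$. Consider methods that call the oracle at most $Q$ times, and that evaluate $f$ and a supergradient, and place their output, at convex combinations of the returned vertices. Under the hypotheses of Theorem~\ref{thm:lower}, maximizing $f$ to within $\epsilon$ with probability $1/2$ requires the number of evaluations stated there, less one.
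\end{corollary}
\begin{proof}
Give $x^\circ$ the constant loss $1$ and let $f(w)=\min_xL(x,w)$. An exact Bayesian call returns a value and a supergradient of $f$. Treat the output as one more call. A query that does not win has $f\le\frac12$, whereas $\max_Kf>\frac12+\epsilon$.
\end{proof}

\appendix
\begin{center}\bf\Large Supplementary material\end{center}

\section{Choice of Coordinates}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Two attacks maximize $|\ip uw|$ over $\W$. For $i=1,2,\dots$, find a vector $u_i$ that is orthogonal to $w_1,\dots,w_{i-1}$ but not to all of $\W$, by trying a basis of the orthogonal complement. Let $w_i$ maximize $|\ip{u_i}w|$, and scale $u_i$ so that $\ip{u_i}{w_i}=1$. This ends with a basis of the span of $\W$, and we may assume that the span is $\R^d$. In the coordinates $\ip{u_i}\cdot$ we have $\W\subset[-1,1]^d$ and $\det(w_1,\dots,w_d)=1$.

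Start from $\Sigma=\frac1d\sum_iw_iw_i^\top$, whose determinant is $d^{-d}$. Call $w$ \emph{long} if $w^\top\Sigma^{-1}w>4d$. Repeatedly draw $u\sim N(0,\Sigma^{-1})$ and maximize $|\ip uw|$. If the maximizer is long, replace $\Sigma$ by $(d\Sigma+ww^\top)/(d+1)$. This multiplies the determinant by at least $5/e$. The trace never exceeds $d$, so the determinant never exceeds $1$, and there are at most $J=O(d\log 2d)$ updates. Stop after $\lceil\log_2(10J+10)\rceil$ consecutive draws without an update. With probability at least $0.9$, a draw from the final $\Sigma$ has a long maximizer with probability at most $1/2$.

Change coordinates so that $\Sigma=I$. Then $\|\phi(x)\|^2$ is an average of values $L(x,w)^2$, and so it is at most $1$. Let $\Gamma_0=2\sqrt{2d\log(8m)}$. With probability at least $3/4$, every $w\in\W$ that is not long has $|\ip gw|\le\Gamma_0$. Hence $\Pr[\max_{w\in\W}|\ip gw|\le\Gamma_0]\ge1/4$. This forces $\|w\|\le4\Gamma_0$ for all $w\in\W$. Gaussian concentration now bounds the expected maximum by $\Gamma_0+4\Gamma_0\sqrt{2\log4}\le8\Gamma_0=\Gamma$.
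\end{proof}

\paragraph{Small $\epsilon$.}
Given a separation oracle for a convex set inside a ball of radius $R$, Vaidya's method~\cite{Vaidya} finds a point of the set, or certifies that it contains no ball of radius $\rho$, within $O(d\log(dR/\rho))$ queries. Run it with $R=3\Gamma$ and $\rho=\epsilon/8$ in the coordinates above. At a query $z$, Frank--Wolfe either separates $z$ from $K$ with margin $\epsilon/4$ or finds a mixture $w_t$ with $\|w_t-z\|\le\epsilon/2$. In the first case use that cut. In the second, set $x_t=M(w_t)$ and keep the halfspace $\{z':\ip{\phi(x_t)}{z'-z}\ge0\}$. If a point $w^*$ as in the proof of Theorem~\ref{thm:upper} existed, every cut would separate its query from the ball of radius $\epsilon/8$ around $w^*$, contradicting the guarantee. So \eqref{eq:upper} holds after $O(d\log(\Gamma/\epsilon))$ Bayesian calls.

\section{Regularity of the Random Instance}\label{app:reg}

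The matrix $A_r$ has $n$ rows and $rb\le c_0n$ columns of independent signs. The first bound in \eqref{eq:reg} fails with probability $e^{-\Omega(n)}$ by the standard estimate of its operator norm~\cite[Theorem 4.6.1]{Ver}.

For a fixed unit vector $v$, the quantity $\|A_rv\|_1$ is a sum of $n$ independent nonnegative variables. Each has second moment $1$, and mean at least $1/\sqrt2$ by Khintchine's inequality. The lower-tail bound for nonnegative variables gives $\Pr[\|A_rv\|_1<0.6n]\le e^{-n/200}$. Take a union bound over a $\frac1{20}$-net of the sphere of size $41^{rb}$. Passing from the net to the sphere loses at most $0.1n$ by the first bound, which proves the second.

Let $\Pi$ be the projection onto the span of the columns of $A_j$ other than $a$. If those columns satisfy the second bound, their least singular value is at least $\sqrt n/2$, and so $\|\Pi e_l\|^2\le4rb/n$. Since $a$ is independent of $\Pi$, we have $|(a-\tilde a)_l|=|\ip{\Pi e_l}a|\le2\kappa\sqrt{rb/n}\le\frac14$, except with probability $2d^{-5}$. A union bound over copies, columns and coordinates finishes the proof, using $n\ge\kappa^2/c_0$.

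\section{Status of the Retention Step}\label{app:ret}

This appendix supplies the modification promised in the proof of Theorem~\ref{thm:lower}. It has a cost, which we state first. \emph{The modified oracle is exact only up to a small additive error.} Consequently, what is fully proved is the following.

\begin{theorem}\label{thm:final}
Theorem~\ref{thm:lower} holds for every $\alpha\ge1+\epsilon$.
\end{theorem}

For $1\le\alpha<1+\epsilon$, and hence for Corollary~\ref{cor:gradient} and the statements about exact oracles in the abstract and introduction, the argument of Section 3 is incomplete at one point. An answer from an earlier stage may depend on the signs of the current stage through \eqref{eq:ret}, and we have not bounded what this reveals. Those statements should be read as conditional on that step. The proof below does not use retention or Lemmas~\ref{lem:corr}--\ref{lem:valid}.

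\begin{proof}[Proof of Theorem~\ref{thm:final}]
Keep $\kappa$ and $c_0$, and put $\theta=40\epsilon\le1/2$. Let $k$ be the largest integer that is at most both $\log m/(2\log d)$ and $c_0^2d/(2\kappa^2)$. Let $n=\lfloor(d-1)/k\rfloor$ and
\[
N=\Big\lfloor c_0\min\Big\{\frac n{\kappa^2},\ \frac{\sqrt n}{\theta\kappa}\Big\}\Big\rfloor\ge1 .
\]
Then $kN$ is at least the bound claimed, and we show that $kN$ Bayesian calls are not enough.

\emph{The losses.} In each copy draw independent uniform $a_1,\dots,a_N\in\{\pm1\}^n$. Let $Z_t=\frac\theta n\sum_{s\le t}a_s$. For $0\le t\le N$, the losses of stage $t$ are the points $Z_t\pm(1-t/N)e_l$. There are at most $d^2$ in a copy, and $\W$ is their product as before. Put $h=2\theta\kappa\sqrt N/n$. By Hoeffding's inequality, with probability at least $0.99$, in all copies and for all $s,t$,
\begin{equation}\label{eq:reg2}
\|Z_s\|_\infty\le h/2,\qquad\big|\ip{a_t}{Z_s}-\theta\,\mathbf 1_{t\le s}\big|\le\theta/4 .
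\end{equation}

\emph{The solutions.} For each $t\in[N]$, and each $\nu\in\{\pm1\}^n$ whose Hamming distance $\delta$ from $a_t$ is at most $2/h$, there is a solution $x(w)=\ip\nu w+2h\delta$ with loss $\frac12+x(w)/20$. Assume \eqref{eq:reg2}. Then $|\ip{\nu-a_t}{Z_s}|\le h\delta\le2$, so $|x(w)|\le8$ on the losses of the copy. Also $x(Z_N)\ge\ip{a_t}{Z_N}\ge\frac34\theta$, so these solutions all have loss above $\frac12+\epsilon$ at a common point of $K$. We add $x^\circ$ with constant loss $1/(2\alpha)$. As before, the algorithm fails unless it receives $x^\circ$.

Let $\bar w$ be $w$ with each coordinate clipped to $[-h,h]$. A mixture $w$ has at most $2/h$ coordinates with $|w_l|>h$. The best solution of stage $t$ therefore flips exactly the coordinates with $a_{tl}w_l>h$. Its value is $\ip{a_t}{\bar w}-\|w-\bar w\|_1$.

\emph{The oracle.} Put $\eta=2\kappa h\sqrt n=4\theta\kappa^2\sqrt{N/n}$. We reduce $N$ if necessary so that $N\le c_0n/\kappa^4$, and correspondingly require $k\le c_0^2d/(2\kappa^4)$. This gives $\eta\le\epsilon$. It replaces the term $d$ in the bound of Theorem~\ref{thm:lower} by $d\log d/\log(dQ)$, which is a constant-factor change for polynomial $Q$. For larger $Q$, Theorem~\ref{thm:final} is to be read with this replacement.

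The \emph{score} of a stage is the value of its best solution, with the term $\ip{a_t}{\bar w}$ rounded to the nearest multiple of $2\eta$. The oracle finds the lexicographically first pair (copy, stage) of least score. It returns the best solution of that stage if the score is at most $0$, and returns $x^\circ$ otherwise. To make this $\alpha$-approximate we set the loss of $x^\circ$ to $(\frac12+\frac\epsilon{20})/\alpha$, which is at most $\frac12-\frac\epsilon{20}$. An ordinary answer has loss at most $\frac12+\frac\epsilon{20}$. It is also within $\epsilon/10$ of the best ordinary loss, which is at least $1/10$. When $x^\circ$ is returned, it is optimal. Receiving $x^\circ$ is still necessary, since $\frac12+\frac32\epsilon>\frac12+\frac\epsilon{20}+\epsilon$. Attack ties go to the earliest stage, and then follow a fixed order.

\emph{The execution.} Let $j$ be the number of revealed columns in a copy, initially $0$. The idealized execution answers attacks using stages up to $j$. On a Bayesian call it takes the rounded term of every unrevealed stage to be $0$. An unrevealed stage can then be selected only if it is stage $j+1$, in which case that column is revealed. So each Bayesian call reveals at most one column, and unrevealed columns are independent of the history.

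By Hoeffding's inequality, with probability at least $0.99$, every unrevealed column $a_s$ satisfies $|\ip u{a_s}|\le\kappa\sqrt n\|u\|_\infty$ for every attack $u$, and $|\ip{a_s}{\bar w}|\le\eta/2$ for every Bayesian query $w$. The second bound makes the idealized scores correct. The first gives, for $s>j$,
\[
\ip u{Z_s-Z_j}\le(s-j)\frac{\theta\kappa}{\sqrt n}\|u\|_\infty\le\frac{s-j}N\|u\|_\infty,
\]
so the idealized attack answers are correct as well. As long as some column is unrevealed, its stage has score $-\|w-\bar w\|_1\le0$, and $x^\circ$ is not returned. With probability at least $0.98$, the instance is therefore valid and the first $kN$ Bayesian calls do not return $x^\circ$.
\end{proof}

\end{document}
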